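# On the Hardness of Fixed-Rate Masked Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Summed over all mask sizes, the masked pre-training objective equals the log-marginal likelihood. Practice usually keeps one size, and experiments with probabilistic PCA have suggested that this adds only a harmless bias. This paper proves that the equivalence cannot be extended in that way. The marginal likelihood of probabilistic PCA is maximized by an eigendecomposition. Yet at every fixed masking rate, its masked objective is NP-hard to maximize to within some constant number of nats per token. In dimension $D$, that objective can also have $2^{\Omega(D/\log D)}$ spurious local maxima, even with infinite data from the model. Much smaller omissions suffice. Dropping the $D^\gamma$ largest mask sizes causes NP-hardness, and dropping the two smallest creates local maxima with arbitrarily poor marginal likelihood.

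## 1 Introduction

Masked pre-training (MPT) fits a model by predicting hidden coordinates from visible ones (Devlin et al., 2019). Building on Fong and Holmes (2020), Moreno-Muñoz, Recasens and Hauberg (2023) showed that the MPT scores of all mask sizes add up to the log-marginal likelihood (LML). They further argued that a fixed masking rate introduces a constant bias and therefore still maximizes the LML. Their main evidence came from probabilistic PCA (PPCA), where different initializations all reached the optimum.

PPCA is a favorable case for this claim. Its conditionals are exact and cheap, and its LML has a closed-form maximizer and no spurious local maxima (Tipping and Bishop, 1999). This leads to a concrete question: *does the optimization problem remain easy when some mask sizes are left out of the sum?*

**In this paper**, we show that it does not. Omitting the largest masks makes maximization NP-hard, with an approximation gap proportional to the number of omitted sizes. Omitting the smallest masks creates spurious local maxima, even for well-specified data. A fixed rate omits both ends of the sum and has both defects.

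**Our proofs** use one construction for each end. With duplicated tokens, the masked objective equals the PCA objective plus a quartic correction that encodes Max-Cut. With parity checks among tokens, the relative signs of a latent factor become almost invisible, and each wrong choice of signs becomes a trap.

## 2 Masked pre-training with a schedule

An observation $x\in\mathbb R^D$ consists of $D$ tokens. Let $\mathcal M$ be a uniformly random set of $M$ indices and $R$ its complement. The MPT score is

$$\mathcal S_\theta(x;M)=\mathbb E_{\mathcal M}\Big[\frac1M\sum_{j\in\mathcal M}\log p_\theta(x_j\mid x_R)\Big].$$

The identity of Moreno-Muñoz et al. is $\sum_{M=1}^D\mathcal S_\theta(x;M)=\log p_\theta(x)$. A *schedule* is a probability distribution $\nu$ on mask sizes, and its objective is

$$F_\nu(\theta)=D\;\mathbb E_{M\sim\nu}\,\mathbb E_x\,\mathcal S_\theta(x;M).$$

The uniform schedule gives the LML per observation. A *fixed rate* $\rho$ means $M=\lceil\rho D\rceil$. We also consider the sum without its last $k$ terms,

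$$G_k(\theta)=\sum_{M=1}^{D-k}\mathbb E_x\mathcal S_\theta(x;M)=\mathbb E_x\,\mathbb E_{|R|=k}\big[\log p_\theta(x)-\log p_\theta(x_R)\big].$$

PPCA with $K$ factors is the model $\mathcal N(\mu,\Sigma)$ with $\Sigma=WW^\top+\sigma^2I$, $W\in\mathbb R^{D\times K}$ and $\sigma>0$. We take the data to be centered, so all objectives depend on them only through their covariance $C$. A nonzero $\mu$ subtracts a nonnegative quadratic form from each objective. We therefore set $\mu=0$, and our results also hold when $\mu$ is learned.

## 3 Lower bounds for incomplete sums

### 3.1 Hardness without the largest masks

The input is a rational positive semidefinite matrix $C$ and a number of factors $K$. The task is to approximate the optimal value over $(W,\sigma)$.

> **Proposition 1.** Fix rational numbers $\rho,\gamma\in(0,1)$. There is a constant $c>0$ with the following properties.
>
> (i) At the fixed rate $\rho$, it is NP-hard to approximate $\sup F_\nu$ within additive error $cD$. The same holds for every family of schedules, computable in time polynomial in $D$, that is supported on $M\le\lceil\rho D\rceil$.
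>
> (ii) For $k=\lceil D^\gamma\rceil$, it is NP-hard to approximate $\sup G_k$ within additive error $ck$.
>
> (iii) Both problems remain NP-hard for $K=1$, with additive error $1/D$.
>
> *Proof: Appendices A and B.*

Part (i) includes the 15% rate of BERT, rates drawn uniformly between 0% and 99%, and the pseudo-likelihood $M=1$. The difficulty is not in evaluating the objective. A polynomial-time algorithm that finds comparably good parameters would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**A quartic correction to PCA.** Take $n$ variables, called *sites*, with covariance $I+A/b$, and copy each one $b$ times. Then $D=nb$ and

$$C=(I+A/b)\otimes\mathbf 1_b\mathbf 1_b^\top. \tag{1}$$

For an orthogonal projector $Q$ on $\mathbb R^n$, define

$$\Psi(Q)=\sum_iQ_{ii}(1-Q_{ii})=\sum_{i\ne l}Q_{il}^2,\qquad \Phi(Q)=\Psi(Q)-\operatorname{tr}(AQ).$$

Let $\Phi^*$ be the minimum of $\Phi$ over projectors of rank $K$.

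**Lemma 1.** *There are absolute constants $\tau_0,\varepsilon_0>0$ such that the following holds. Let $A$ be symmetric with $\|A\|_{\rm op}\le\alpha$, where $\alpha\ge1$, and let $1\le K\le n/2$. Write $m=D-M+1$ and*

$$\varepsilon=\mathbb E_\nu\big[(D/m)(n/m)^{1/4}\big].$$

*Suppose that $m\ge\tau_0n$ on the support of $\nu$ and that $\alpha^2\varepsilon\le\varepsilon_0$. Then, for the covariance (1),*

$$-2\sup F_\nu=D\log\frac{2\pi e(n-K)}n+K\,\mathbb E_\nu\frac Dm+\frac n{n-K}\big(\operatorname{tr}A+\Phi^*\big)+O(\alpha^2\varepsilon n).$$

Ordinary PCA only maximizes $\operatorname{tr}(AQ)$. Masking adds $\Psi$, which vanishes exactly when each site is either fully retained or fully discarded. For small $A$, choosing a subspace thus becomes choosing a subset. The coefficient of $\Psi$ does not depend on the masking rate, so averaging over moderate rates cannot cancel it.

**The size of the gap.** The next bound shows that part (ii) is close to the best possible.

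> **Proposition 2.** Let $K\le D/2$ and $k<D$. Let $\hat\theta$ maximize the LML, with noise variance $\hat\sigma^2>0$, and let $\lambda_1$ be the largest eigenvalue of $C$. Then
> $$\sup G_k-G_k(\hat\theta)\le \frac k2+K+\frac K2\log\frac{\lambda_1}{\hat\sigma^2}.$$
>
> *Proof: Appendix B.*

The hard instances in part (ii) have $K\le k$ and $\lambda_1/\hat\sigma^2=O(D/k)$. On inputs with these two properties, error $O(k\log(D/k))$ is achieved by PCA, while error $ck$ is NP-hard.

### 3.2 Local maxima without the smallest masks

When the data come from PPCA with the correct $K$, the true parameters maximize every population objective $F_\nu$. This does not make the landscape benign. Call a local maximum a *trap* if it is not global and every continuous path from it to a global maximum passes through a strictly lower value.

> **Proposition 3.** There is an absolute constant $C_0$ such that the following holds. Let $n\ge2$, $b\ge3$, $D>nb$, $K=n(b-1)+1$ and $\Lambda\ge1$. Assume one of these conditions.
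>
> (i) For some $\rho\in(0,1)$, we have $b\ge C_0\rho^{-1}\log(n\Lambda/\rho)$, every size in the support of $\nu$ satisfies $M\ge1+\rho D$, and some size in the support satisfies $M\le D-b$.
>
> (ii) $n=2$, $D=2b+1$, and $\nu$ is uniform on $\{3,\dots,D\}$.
>
> Then there is a PPCA distribution with $K$ factors whose population objective $F_\nu$ has at least $2^{n-1}-1$ traps, representing distinct distributions. Each has LML at least $\Lambda/4$ nats per observation below the optimum.
>
> *Proof: Appendix C.*

At any fixed rate and for large $D$, part (i) has three consequences.

- With $n=2$ and constant $\Lambda$, traps occur with a number of factors independent of $D$.
- With $b=\Theta(\log D)$, there can be $2^{\Omega(D/\log D)}$ traps, each losing any prescribed polynomial number of nats.
- With $n=2$ and $b=\Theta(D)$, a trap can lose $e^{\Omega(D)}$ nats.

In part (ii), all but two terms of the cumulative sum are present, and the loss is unbounded in a fixed dimension.

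**The role of parity checks.** We form $n$ groups of $b$ tokens. In each group, $b-1$ strong factors hide the group's sum unless all its tokens are observed. One further factor correlates the $n$ sums. Learning the magnitude of a loading requires one complete group, but learning a relative sign requires two, which is much rarer. To correct a sign continuously, the model must first damage quantities on which it is tested far more often.

## 4 Related work

The cumulative identity is closely related to the order-agnostic objective of Uria et al. (2014). Known optimization results for the neighboring linear models are positive. Lucas et al. (2019) showed that the variational bound of a linear VAE adds no spurious local maxima to PPCA. Bisulco et al. (2025) solved the linear masked autoencoder with squared loss by an eigenproblem. Their encoder is one matrix shared by all masks, whereas we use the exact Bayesian conditionals required by the cumulative identity.

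Earlier analyses of masking schedules are mainly statistical. Li et al. (2024) relate mask size to asymptotic efficiency. Cai and Shi (2026) show that large contexts can make mixture weights almost invisible. Zhang et al. (2026) use secret sharing to determine the coding cost of rarely tested context lengths. The last two works give wrong distributions with nearly optimal masked loss. Our parity checks use the same secret-sharing principle, but make the wrong distributions traps within a standard parametric model. To our knowledge, Proposition 1 is the first hardness result for masked training of PPCA. It reverses the usual computational motivation for pseudo-likelihood (Besag, 1975).

Weighted low-rank approximation has local minima (Srebro and Jaakkola, 2003) and is NP-hard (Gillis and Glineur, 2011). Matrix completion can have exponentially many spurious solutions (Yalçın et al., 2022). Those constructions choose the weights or the missing entries, while here the masks are uniform and only the data are chosen. Our quartic correction is a form of the leverage correction in leave-one-out regression (Allen, 1974). For $K=1$ we reduce to a $2\to4$ norm, whose hardness is known (Barak et al., 2012), and include a short proof of the version we need.

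## 5 Discussion and outlook

Neither end of the cumulative sum can be dropped in general. In the model used to support fixed-rate training, each omission changes the nature of the optimization problem.

**Limitations.** These are worst-case results, and they are consistent with the successful runs of Moreno-Muñoz et al. The hard instances contain duplicated tokens and are misspecified. Misspecification is unavoidable, since PCA solves the well-specified population problem. The traps use ill-conditioned covariances, and we do not bound the probability that a random initialization reaches one. We also do not classify all nonuniform schedules.

**Relevance for Bayesian models.** Cheap conditioning does not guarantee that masked training is easy. Sampling the mask size uniformly preserves the LML exactly in expectation. Sampling it uniformly up to 99% already gives an NP-hard problem.

# Appendix

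Matrix norms are Frobenius norms unless marked otherwise, $|\cdot|$ is the Euclidean norm, and $X_j$ is row $j$ of a matrix $X$. Constants in $O(\cdot)$ are absolute.

## A Proof of Lemma 1

### A.1 Leave-one-out form

If $j$ is the predicted token, then $T=R\cup\{j\}$ is a uniform set of size $m$, and $j$ is uniform in $T$. Put $t=m/D$ and $\tau=m/n=tb$. Let $w=W/\sigma$, let $w_T$ be $w$ with the rows outside $T$ set to zero, and define

$$H=w_T(I+w_T^\top w_T)^{-1}w_T^\top .$$

On $T$ we have $\Sigma_{TT}^{-1}=\sigma^{-2}(I-H)$. Pad $x_T$ with zeros and write $e_j=\mathbb E_x[((I-H)x_T)_j^2]$. Gaussian conditioning gives

$$-2\,\mathbb E_x\log p_\theta(x_j\mid x_{T\setminus j})=\log(2\pi\sigma^2)-\log(1-H_{jj})+\frac{e_j}{\sigma^2(1-H_{jj})}.$$

Set

$$\mathcal E_m=\mathbb E_T\sum_{j\in T}\frac{e_j}{1-H_{jj}},\qquad \mathcal V_m=-\mathbb E_T\sum_{j\in T}\log(1-H_{jj}),$$

and let $\mathcal E=\mathbb E_\nu[\mathcal E_m/t]$ and $\mathcal V=\mathbb E_\nu[\mathcal V_m/t]$. Optimizing $\sigma$ at fixed $w$ yields

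$$-2\sup F_\nu=\inf_w\big\{D\log(2\pi e\,\mathcal E/D)+\mathcal V\big\}. \tag{A.1}$$

Write $z=\operatorname{tr}A+\Phi^*$ and $\zeta=\alpha^2n\tau^{-1/4}$. We will prove that for every $w$ there is $d_m\in[0,K]$ with

$$\mathcal E_m\ge\tau(n-K)+tz+\tau d_m/4-O(\zeta),\qquad \mathcal V_m\ge K-O(\sqrt{nd_m}), \tag{A.2}$$

and that one choice of $w$, independent of $m$, satisfies

$$\mathcal E_m\le\tau(n-K)+tz+O(\zeta),\qquad\mathcal V_m\le K+O(\zeta). \tag{A.3}$$

**Site counts.** Let $m_i$ be the number of tokens of site $i$ in $T$. Put $\xi_i=m_i-\tau$, $N=\operatorname{diag}(m_i)$ and $\Xi=\operatorname{diag}(\xi_i)$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Binomial moment bounds therefore give $\mathbb E|\xi_i|^p=O(\tau^{p/2})$ for $1\le p\le12$.

Call a site *good* if $|\xi_i|\le\tau^{3/4}$ and *bad* otherwise. With $\tau_0\ge16$, good sites satisfy $\tau/2\le m_i\le2\tau$. Let $\beta=\sum_{i\text{ bad}}(\tau+m_i)^2$, which also bounds the number of bad sites. Each summand is at most $9\tau^{1/2}\xi_i^2\le9\tau^{-7}\xi_i^{12}$, so $\mathbb E\beta=O(n/\tau)$.

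**Residuals.** Let $u_i$ be the normalized indicator of the tokens of site $i$ in $T$. If there are none, let $u_i$ be any coordinate vector of that site. The matrix $U=(u_1,\dots,u_n)$ has orthonormal columns. With

$$Y=(I-H)U(N/\tau)^{1/2},$$

we have $e_j=\tau Y_j(I+A/b)Y_j^\top$ and $\|Y\|\le\sqrt n$. For any projector $Q$, put

$$\bar H=UQU^\top,\qquad\bar Y=U(I-Q),\qquad r=|\xi|/\tau+\|H-\bar H\|.$$

Then $\|Y-\bar Y\|\le r$. Hence $Y^\top Y-(I-Q)$ has trace norm at most $2\sqrt n\,r$, and

$$\sum_je_j=\tau\|Y\|^2+t\operatorname{tr}(A(I-Q))+O(\alpha\sqrt n\,r). \tag{A.4}$$

### A.2 Lower bound for every loading matrix

Fix $w$. Let $P$ project onto the column space of $w_T$. Choose a rank-$K$ projector $Q$, depending on $T$, whose range contains that of $U^\top PU$. Define

$$d=K-\|PU\|^2+\|(P-H)U\|^2,\qquad d_m=\mathbb E_Td.$$

Since $0\preceq H\preceq P$, we have $0\le d\le K$. Also,

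$$\|P-\bar H\|^2=\operatorname{rank}P+K-2\|PU\|^2\le2d,$$
$$\|P-H\|^2\le\|(P-H)U\|^2+\|P(I-UU^\top)\|^2\le d.$$

Thus $\|H-\bar H\|\le3\sqrt d$. This difference has rank at most $2K$, so $\operatorname{tr}H\ge K-O(\sqrt{nd})$. As $-\log(1-H_{jj})\ge H_{jj}$, the second half of (A.2) follows.

We collect the remaining errors in

$$\eta=\alpha\sqrt{nd}+\alpha\sqrt n\,|\xi|/\tau+\alpha n\tau^{-1/4}+\beta,\qquad \mathbb E\eta\le\alpha\sqrt{nd_m}+O(\zeta).$$

**Reconstruction error.** Let $\ell_i$ be the sum of $P_{jj}$ over site $i$, and put

$$g_i=\ell_i-u_i^\top Pu_i+|(P-H)u_i|^2\in[0,m_i+1].$$

The ranges of $I-P$ and $P-H$ are orthogonal, so

$$\tau\|Y\|^2=\sum_im_i(1-\ell_i+g_i)=\tau(n-K)-\sum_i\xi_i\ell_i+\tau(K-\operatorname{rank}P)+\sum_im_ig_i.$$

Since $K-\operatorname{rank}P+\sum_ig_i=d$, and $m_i\ge\tau/2$ on good sites,

$$\tau\|Y\|^2\ge\tau(n-K)-\sum_i\xi_i\ell_i+\tau d/2-\beta. \tag{A.5}$$

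**Leverage correction.** Since $H_{jj}\ge|H_j|^2$,

$$\sum_je_jH_{jj}\ge(1-\alpha/b)\sum_j\tau|Y_j|^2|H_j|^2.$$

For $j\in T$ in a good site $i$, we have $|\bar Y_j|^2=(1-Q_{ii})/m_i$ and $|\bar H_j|^2=Q_{ii}/m_i$. Both are at most $2/\tau$, and therefore

$$\sqrt\tau\,|Y_j||H_j|\ge\sqrt\tau\,|\bar Y_j||\bar H_j|-\sqrt2\big(|Y_j-\bar Y_j|+|H_j-\bar H_j|\big).$$

The squares of the first terms on the right sum to $\sum_{i\text{ good}}(\tau/m_i)Q_{ii}(1-Q_{ii})$. This sum is at most $n$ and equals $\Psi(Q)+O(\eta)$. For nonnegative numbers, $a\ge\bar a-s$ implies $a^2\ge\bar a^2-2\bar as$. Cauchy–Schwarz now gives

$$\sum_je_jH_{jj}\ge\Psi(Q)-O(\eta). \tag{A.6}$$

**Gain from fitting the random subset.** To bound $\mathbb E\sum_i\xi_i\ell_i$, we use that $w$ does not depend on $T$. Delete a uniform element $k$ of $T$, let $i(k)$ be its site, and mark the quantities for $T\setminus k$ with primes.

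Given $T\setminus k$, the element $k$ is uniform among the other $D-m+1$ tokens. Hence

$$(D-m+1)\,\mathbb E\ell'_{i(k)}=\mathbb E\sum_i(b-m_i')\ell_i'=\mathbb E\sum_i(b-m_i)\ell_i'+\mathbb E\ell'_{i(k)}.$$

Equivalently,

$$(1-t)D\,\mathbb E\ell'_{i(k)}=(1-t)b\,\mathbb E\operatorname{rank}P'-\mathbb E\sum_i\xi_i\ell_i'.$$

Conditioning on $T$ instead gives

$$D\,\mathbb E\ell_{i(k)}=b\,\mathbb E\operatorname{rank}P+t^{-1}\mathbb E\sum_i\xi_i\ell_i.$$

Multiply the last identity by $1-t$, subtract the preceding one, and use $\operatorname{rank}P'\le\operatorname{rank}P$. We obtain

$$\mathbb E\sum_i\xi_i\ell_i\le(1-t)\,m\,\mathbb E(\ell-\ell')_{i(k)}+t\,\mathbb E\sum_i\xi_i(\ell_i-\ell_i'). \tag{A.7}$$

If $P_{kk}<1$, the Sherman–Morrison formula gives $P'_{jj}=P_{jj}+P_{jk}^2/(1-P_{kk})$ for $j\ne k$. If $P_{kk}=1$, then $P_{jk}=0$ and $P'_{jj}=P_{jj}$. In both cases,

$$P'_{jj}-P_{jj}\ge P_{jk}^2\quad(j\ne k),\qquad\sum_i|\ell_i-\ell_i'|\le2P_{kk}.$$

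The average of $P_{kk}$ over $k\in T$ is at most $1/\tau$. So the last term of (A.7) is at most $2\mathbb E|\xi|/\tau$. For the first term,

$$m\,\mathbb E\big[(\ell-\ell')_{i(k)}\mid T\big]\le K-\sum_{j\ne k,\ i(j)=i(k)}P_{jk}^2.$$

With $\bar H$ in place of $P$, a good site contributes $(1-1/m_i)Q_{ii}^2$ to this sum. Since $\|P-\bar H\|\le\sqrt{2d}$, the right side is at most $K-\sum_iQ_{ii}^2+O(\eta)=\Psi(Q)+O(\eta)$. Thus

$$\mathbb E\sum_i\xi_i\ell_i\le(1-t)\,\mathbb E\Psi(Q)+O(\mathbb E\eta). \tag{A.8}$$

Combine $1/(1-H_{jj})\ge1+H_{jj}$ with (A.4), (A.5), (A.6) and (A.8):

$$\mathcal E_m\ge\tau(n-K)+t\,\mathbb E[\operatorname{tr}A+\Phi(Q)]+\tau d_m/2-O(\alpha\sqrt{nd_m}+\zeta).$$

Finally, $\Phi(Q)\ge\Phi^*$, and the term $O(\alpha\sqrt{nd_m})$ is at most $\tau d_m/4+O(\alpha^2n/\tau)$. This proves (A.2).

### A.3 A matching loading matrix

Now let $Q=VV^\top$ be a fixed minimizer of $\Phi$, with $V^\top V=I_K$. Give every token $j$ of site $i$ the row $w_j=V_i$. Put

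$$Z=N^{1/2}V,\qquad\Gamma=I+Z^\top Z,\qquad G=Z\Gamma^{-1}Z^\top.$$

Then $H=UGU^\top$, so $H_{jj}=G_{ii}/m_i$ for $j\in T$ in site $i$. Also $H_{jj}\le1/2$, because $|w_j|\le1$.

The ridge regression identity, evaluated at $X=I/\sqrt\tau$, gives

$$K-\operatorname{tr}(GQ)=\min_X\big(\|V-ZX\|^2+\|X\|^2\big)\le|\xi|^2/\tau^2+K/\tau.$$

The left side bounds both $\|G-Q\|^2/2$ and $\operatorname{tr}\Gamma^{-1}=K-\operatorname{tr}G$. These therefore have expectation $O(n/\tau)$, and $\mathbb Er=O(\sqrt{n/\tau})$.

**Reconstruction error.** Let $B=V^\top\Xi(I-Q)\Xi V\succeq0$. We have

$$2G-G^2=Z(\Gamma^{-1}+\Gamma^{-2})Z^\top,\qquad V^\top N^2V=(\Gamma-I)^2+B.$$

Since $(\Gamma^{-1}+\Gamma^{-2})(\Gamma-I)^2\succeq\Gamma-I-\Gamma^{-1}$, it follows that

$$\tau\|Y\|^2=\operatorname{tr}((I-G)^2N)\le m-\operatorname{tr}(NQ)+\operatorname{tr}\Gamma^{-1}-\operatorname{tr}(\Gamma^{-1}B).$$

The hypergeometric covariance is $\operatorname{Cov}(\xi)=v(I-\mathbf 1\mathbf 1^\top/n)$, with $v=\tau(1-t)D/(D-1)$. As $Q(I-Q)=0$, this gives $\mathbb E\operatorname{tr}B=v\Psi(Q)$. Moreover,

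$$\Gamma^{-1}\succeq\frac{2I}\tau-\frac\Gamma{\tau^2}=\frac I\tau-\frac{I+V^\top\Xi V}{\tau^2},$$

and Hölder's inequality for Schatten norms gives $|\operatorname{tr}(V^\top\Xi VB)|\le\sum_i|\xi_i|^3$. Consequently,

$$\mathbb E\,\tau\|Y\|^2\le\tau(n-K)-(1-t)\Psi(Q)+O(n/\sqrt\tau). \tag{A.9}$$

**Leverage correction.** We bound $\sum_je_jH_{jj}/(1-H_{jj})$. Let $y_i$ be the sum of $|Y_j|^2$ over site $i$. Then

$$\sum_i|y_i-(1-Q_{ii})|\le2\sqrt n\,r,\qquad\sum_i|G_{ii}-Q_{ii}|\le\sqrt n\,r.$$

A good site contributes at most $(1+\alpha/b)\tau y_iG_{ii}/(m_i-1)$. The good sites together thus contribute at most $\Psi(Q)+O(\zeta)$ in expectation. The bad sites contribute at most

$$2\tau\sum_{i\text{ bad}}y_i=2\sum_{i\text{ bad}}\sum_lm_l\big((I-G)_{il}\big)^2\le4\tau\,\#\{\text{bad sites}\}+2\sum_{l\text{ bad}}m_l=O(\beta).$$

Together with (A.4) and (A.9), this proves the first half of (A.3). The second half follows from

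$$-\sum_j\log(1-H_{jj})\le\sum_j\frac{H_{jj}}{1-H_{jj}}\le(1+O(1/\tau))K+2\beta.$$

### A.4 Averaging over mask sizes

Divide (A.2) by $t$ and average over $\nu$, writing $\bar d=\mathbb E_\nu d_m$. Bounding $O(\sqrt{nd_m})$ by $\tau d_m/8+O(n/\tau)$, we get

$$\mathcal E\ge b(n-K)+z+b\bar d/4-O(\alpha^2\varepsilon n),\qquad \mathcal V\ge K\,\mathbb E_\nu[1/t]-b\bar d/8-O(\varepsilon n).$$

Put $\mathcal E_0=b(n-K)\in[D/2,D]$. The first bound reads $\mathcal E\ge\mathcal E_0(1+x+y)$, where

$$x=\frac{z-O(\alpha^2\varepsilon n)}{\mathcal E_0}=O(\alpha/b),\qquad y=\frac{b\bar d}{4\mathcal E_0}\in[0,1/4].$$

Since $\varepsilon\ge b^{-1/4}$, a small $\varepsilon_0$ ensures $|x|\le1/2$. Then $\log(1+x+y)\ge x-x^2+y/2$. In (A.1), the term $Dy/2\ge b\bar d/8$ cancels the loss in $\mathcal V$, and $Dx^2=O(\alpha^2\varepsilon n)$. This gives the lower bound in Lemma 1. The upper bound follows from (A.3) and $\log(1+x)\le x$. ∎

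## B Proofs of Propositions 1 and 2

### B.1 Reduction from Max-Cut

There is $c_0>0$ such that approximating the maximum cut of an $n$-vertex graph of maximum degree three within $c_0n$ is NP-hard (Berman and Karpinski, 1999). By taking two disjoint copies, we may assume that some maximum cut has equal sides.

Let $A_0$ be the adjacency matrix. Take $K=n/2$ and $A=2hA_0$ with a rational $0<h\le1/6$, so that $\alpha=1$ is admissible. We claim that

$$\Phi^*=-2h^2\operatorname{MaxCut}+O(h^3n). \tag{B.1}$$

*Upper bound.* Let $J$ be the diagonal sign matrix of a balanced maximum cut, and let $A_1$ be the adjacency matrix of the cut edges. These matrices anticommute. Therefore

$$X=(J+2hA_1)(I+4h^2A_1^2)^{-1/2}$$

is symmetric and satisfies $X^2=I$. Its trace is zero, by continuity in $h$. So $Q=(I+X)/2$ is a projector of rank $n/2$, and it equals $(I+J)/2+hA_1+O(h^2)$ in operator norm. Substitution gives $\Phi(Q)=(2h^2-4h^2)\operatorname{MaxCut}+O(h^3n)$.

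*Lower bound.* Let $Q$ be optimal. Coordinate projectors have $\Phi=0$, so $\Psi(Q)\le2h\sqrt{3n\,\Psi(Q)}$, and hence $\Psi(Q)\le12h^2n$. Round each $Q_{ii}$ to the nearest $s_i\in\{0,1\}$ and put $Z=Q-\operatorname{diag}(s)$. Then $\|Z\|^2\le2\Psi(Q)$.

The equation $Q^2=Q$ gives $(s_i+s_l-1)Z_{il}=-(Z^2)_{il}$. On an edge with $s_i=s_l$, it follows that $|Q_{il}|\le(|Z_i|^2+|Z_l|^2)/2$. These edges contribute at least $-O(h^3n)$ to $\Phi$. Each cut edge contributes $2Q_{il}^2-4hQ_{il}\ge-2h^2$, and non-edges contribute nonnegative terms. This proves (B.1).

By Lemma 1, $\sup F_\nu$ equals an efficiently computable quantity plus

$$2h^2\operatorname{MaxCut}+O(h^3n+\varepsilon n).$$

Choose $h$ to be a small constant, and then require $\varepsilon$ to be a small multiple of $h^2$. Approximating $\sup F_\nu$ within a small constant times $n$ then approximates Max-Cut within $c_0n$.

**Part (i).** Here $m\ge(1-\rho)D$, so $\varepsilon\le(1-\rho)^{-5/4}b^{-1/4}$. A constant $b$ depending on $\rho$ meets all requirements, and $n=D/b$.

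**Part (ii).** Let $\nu$ be uniform on $\{1,\dots,D-k\}$, so that $G_k=(1-k/D)F_\nu$. Take $b=\lceil(Ln)^{1/\gamma}/n\rceil$ with $L$ a large constant. Then $Ln\le k\le3Ln$ and $k\le D/2$ for large $n$. Also $m>k$ on the support, and

$$\varepsilon\le2n^{1/4}\sum_{m>k}m^{-5/4}\le8L^{-1/4}.$$

The gap is therefore a constant times $k$. These instances have $\lambda_1\le b+1$ and $\hat\sigma^2\ge1/4$, as used in Section 3.1.

### B.2 One latent factor

We reduce from Clique. For a graph on $g\ge2$ vertices with clique number $\omega$, Motzkin and Straus (1965) proved

$$\max_{|y|=1}\sum_{\{a,a'\}\text{ edge}}y_a^2y_{a'}^2=\tfrac12(1-1/\omega).$$

A four-wise independent family of $L=O(g^2)$ uniform sign vectors in $\{\pm1\}^g$ can be constructed in polynomial time (Alon et al., 1986). Form a matrix $\Theta$ with the following rows, where $\mathbf e_a$ denotes a coordinate vector:

- $L$ copies of each of $\mathbf e_a+\mathbf e_{a'}$ and $\mathbf e_a-\mathbf e_{a'}$, for every edge;
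- $2L(g-1-\deg a)$ copies of $\mathbf e_a$, for every vertex;
- $g-1$ copies of every sign vector in the family.

Let $n$ be the number of rows. Then $\Theta^\top\Theta=qI$ with $q=3L(g-1)$. For a unit vector $y$, the fourth moment of its inner product with a random sign vector is $3-2\sum_ay_a^4$. Hence

$$\sum_i(\Theta y)_i^4=L\Big(3(g-1)+12\sum_{\text{edges}}y_a^2y_{a'}^2\Big).$$

The maximum of $\sum_iu_i^4$ over unit vectors in the range of the projector $\Pi=\Theta\Theta^\top/q$ is therefore $f=L(3g+3-6/\omega)/q^2$.

Take $K=1$ and $A=-\alpha(I-\Pi)$. Then

$$\Phi(uu^\top)=1-\sum_iu_i^4+\alpha|(I-\Pi)u|^2.$$

The quartic term is 4-Lipschitz on the unit ball, so $1-f-4/\alpha\le\Phi^*\le1-f$. Different clique numbers give values of $f$ separated by $1/\operatorname{poly}(g)$. In both settings of Proposition 1, $\varepsilon$ decays as a power of $b$. Choose first $\alpha$ and then $b$ as sufficiently large polynomials in $g$. By Lemma 1, an approximation within $1/D$ determines $\omega$. This completes the proof of Proposition 1. ∎

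**Finding parameters.** Given rational $w$, the summands defining $\mathcal E$ and $\mathcal V$ satisfy

$$0\le\frac{e_j}{1-H_{jj}}\le\|C\|_{\rm op},\qquad0\le-\log(1-H_{jj})\le\log(1+|w_j|^2).$$

On our instances $\mathcal E\ge D/4$. Sampling masks thus estimates the expression in (A.1) to inverse polynomial accuracy in polynomial time. Parameters within half the stated error of the optimum would therefore give a randomized algorithm for an NP-hard problem.

### B.3 Proof of Proposition 2

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $C$. By Tipping and Bishop (1999), $(D-K)\hat\sigma^2=\sum_{i>K}\lambda_i$ and

$$-2\,\mathbb E_x\log p_{\hat\theta}(x)=D\log(2\pi e\hat\sigma^2)+\sum_{i\le K}\log(\lambda_i/\hat\sigma^2).$$

Since $-2\log p_{\hat\theta}(x_R)\ge k\log(2\pi\hat\sigma^2)$,

$$-2G_k(\hat\theta)\le(D-k)\log(2\pi e\hat\sigma^2)+k+K\log(\lambda_1/\hat\sigma^2).$$

For any $\theta$, we have $\sigma^2x^\top\Sigma^{-1}x=\min_z(|x-Wz|^2+\sigma^2|z|^2)$. Using its minimizer $z^*$ in the corresponding formula for $x_R$ gives

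$$\sigma^2\big(x^\top\Sigma^{-1}x-x_R^\top\Sigma_{RR}^{-1}x_R\big)\ge|(x-Wz^*)_{\mathcal M}|^2.$$

The expectation of the right side is at least $(1-k/D)\sum_{i>K}\lambda_i$. Also $\det\Sigma/\det\Sigma_{RR}\ge\sigma^{2(D-k)}$. Minimizing the resulting bound over $\sigma$ yields

$$-2G_k(\theta)\ge(D-k)\log\big(2\pi e\hat\sigma^2(1-K/D)\big).$$

Subtract the two bounds and use $-D\log(1-K/D)\le2K$. ∎

## C Proof of Proposition 3

### C.1 Construction

Choose $n$ disjoint groups of $b$ tokens, and call the remaining tokens *free*. Let $u_i$ be the normalized indicator of group $i$, and let $\mathcal G_i$ be the space of zero-sum vectors supported on it. Let $P_0$ project onto $\bigoplus_i\mathcal G_i$, and put $P_1=I-P_0$. For $s\in\{\pm1\}^n$ and $\delta\in(0,1)$, define

$$v_s=\sum_is_iu_i,\qquad\Omega_s=I+\Lambda v_sv_s^\top,\qquad J_\delta=\delta P_0+P_1.$$

The matrix

$$J_\delta^{-1}\Omega_sJ_\delta^{-1}=I+(\delta^{-2}-1)P_0+\Lambda v_sv_s^\top$$

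is a PPCA covariance with $K$ factors. The data follow this model with $s=\mathbf 1$.

We use the coordinates $y=J_\delta x$. The data covariance becomes $\Omega_{\mathbf 1}$, and the model covariances form the set

$$\mathcal P_\delta=\{\sigma^2J_\delta^2+\tilde W\tilde W^\top:\ \sigma\ge0,\ \tilde W\in\mathbb R^{D\times K}\}.$$

This definition also makes sense at $\delta=0$. Let $\mathcal B_s$ be the closed ball of radius $1/4$ around $\Omega_s$. Its members have eigenvalues in $[3/4,\kappa]$, where $\kappa=2n\Lambda$. Since $K<D$, every model in this ball has $\sigma>0$.

Observing $x_R$ amounts to observing the projection of $y$ onto the span of the vectors $J_\delta^{-1}\mathbf e_j$, $j\in R$. As $\delta\to0$, this projector converges to a projector $\Pi_R$ of the same rank. A complete group contributes its whole coordinate space to $\Pi_R$. An incomplete group contributes the span of the linearly independent vectors $P_0\mathbf e_j$ of its visible tokens. A visible free token contributes its coordinate vector.

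Let $L_\delta(\Omega)$ be the amount by which $F_\nu$ falls below its value at the truth. It is the sum over $j$ of the expected KL divergence between the true and model conditionals of token $j$. Here $R$ is a uniform set of $D-M$ other tokens and $M\sim\nu$. By convergence of the projectors, $L_\delta(\Omega)$ extends continuously to $\delta=0$, jointly in $\delta$ and $\Omega\succ0$.

### C.2 What the masks observe

Let $\pi_k$ be the probability that $R$ contains $k$ specified tokens other than $j$. Put

$$\lambda=\min\{\pi_b,\ b(\pi_{b-1}-\pi_b)\},\qquad\lambda'=n^2b\,\pi_{2b-1}.$$

Both assumptions of the proposition imply

$$\lambda>0,\qquad10^6n^2\kappa^4\lambda'\le\lambda. \tag{C.1}$$

Under (i), we have $\pi_b>0$ and $\pi_{k+1}\le(1-\rho)\pi_k$. So $\lambda=\pi_b$ and $\lambda'\le n^2be^{-\rho(b-1)}\lambda$, which suffices for large $C_0$. Under (ii), we have $\lambda>0$ and $\lambda'=0$, because $|R|\le2b-2$.

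Call $(j,R)$ *exceptional* if $R\cup\{j\}$ contains both the group of $j$ and another group. Summed over $j$, the probability of this event is at most $\lambda'$.

Write $\Pi_{R\cup j}=\Pi_R+ff^\top$ with $|f|=1$, and let $\Omega=\Omega_s+\Delta\in\mathcal B_s$. If $j$ completes group $i$, then $f=\pm u_i$. Otherwise $f$ is orthogonal to every $u_i$. For a non-exceptional pair, therefore, $\Pi_R\Omega_sf=0$ for every $s$, and $a=f^\top\Omega_sf$ does not depend on $s$.

For such a pair, the true conditional law of $f^\top y$ is $\mathcal N(0,a)$. Put $g=\Pi_R\Delta f$, and let $\Omega_R$ be the restriction of $\Omega$ to the range of $\Pi_R$. The model has regression vector $\chi=\Omega_R^{-1}g$ and conditional variance $a'=a+f^\top\Delta f-g^\top\chi$. The expected conditional divergence is

$$\frac12\Big(\frac a{a'}-1-\log\frac a{a'}+\frac{\chi^\top\Omega_{\mathbf 1}\chi}{a'}\Big)\ge\frac{(a-a')^2}{4\kappa^2}+\frac{|g|^2}{2\kappa^3}\ge\frac{|\Pi_{R\cup j}\Delta f|^2}{8\kappa^3}. \tag{C.2}$$

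The last step uses $|f^\top\Delta f|\le|a-a'|+|g|$.

At $\Delta=0$, the non-exceptional divergences vanish. Each exceptional one is at most the joint divergence from $\Omega_{\mathbf 1}$ to $\Omega_s$, which is at most $n\Lambda/2$. Hence

$$L_0(\Omega_s)\le\kappa\lambda'. \tag{C.3}$$

Let $\Delta^\circ$ be $\Delta$ with its *cross entries* $u_i^\top\Delta u_l$, $i\ne l$, set to zero. We claim that

$$\sum_j\mathbb E\,|\Pi_{R\cup j}\Delta f|^2\ge\frac\lambda2\|\Delta^\circ\|^2. \tag{C.4}$$

Split $\Delta$ into blocks according to the spaces $\mathcal G_i$, the lines spanned by the $u_i$, and the free coordinates. Every $\Pi_R$ is block diagonal in this splitting. Consider a group $l$ that does not contain $j$, and condition on its number $k$ of visible tokens and on the mask outside it. By permutation symmetry, the block of $\Pi_R$ on $\mathcal G_l$ has mean

$$\frac{\min(k,b-1)}{b-1}\,I\succeq\frac kb\,I.$$

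We now use three disjoint kinds of pairs.

1. *Token $j$ is free.* Then $f=\pm\mathbf e_j$. Its diagonal entry receives weight $1$. Its blocks with other free tokens and with each $\mathcal G_l$ receive weight at least $\pi_1$.
2. *Token $j$ completes group $i$.* Then $f=\pm u_i$. The blocks of $u_i$ with itself and with each $\mathcal G_l$ receive total weight at least $b\pi_b$.
3. *Token $j$ lies in group $i$, and exactly one other token $j'$ of that group is hidden.* Then $f=\pm(\mathbf e_j-\mathbf e_{j'})/\sqrt2$. Summed over ordered pairs $(j,j')$, the matrices $ff^\top$ give $b$ times the projector onto $\mathcal G_i$. The blocks of $\mathcal G_i$ with each $\mathcal G_l$, including $l=i$, thus receive weight at least $b(\pi_{b-1}-\pi_b)$.

Every block of $\Delta^\circ$ or its transpose is covered, which proves (C.4). Discarding the exceptional pairs lowers the left side of (C.4) by at most $\lambda'$. With (C.2), we obtain

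$$L_0(\Omega)\ge\frac{\lambda\|\Delta^\circ\|^2/2-\lambda'}{8\kappa^3}\qquad\text{on }\mathcal B_s. \tag{C.5}$$

### C.3 The rank constraint creates a barrier

Let $\Omega\in\mathcal P_0\cap\mathcal B_s$, and suppose that $\eta=\|\Delta^\circ\|\le1/(100n)$. We show that $\Omega$ is in the interior of $\mathcal B_s$.

The $P_0$ block of $\Omega$ is invertible and has size $K-1$. Its Schur complement therefore has the form $\sigma^2I+ww^\top$ for a single vector $w$. This complement differs from the $P_1$ block of $\Omega$ by at most $\frac43\eta^2\le\eta$ in each entry. Write $w_i=u_i^\top w$, and let $w_p$ be the coordinate of a free token $p$. Then

$$|\sigma^2+w_p^2-1|\le2\eta,\qquad|\sigma^2+w_i^2-1-\Lambda|\le2\eta,\qquad|w_iw_p|\le2\eta.$$

These give, in turn, $w_i^2\ge1/2$, then $w_p^2\le8\eta^2\le\eta$, and then $|w_i^2-\Lambda|\le5\eta$.

For $i\ne l$, the product $w_iw_l$ is within $1/4+\eta$ of $\Lambda s_is_l$, so it has the same sign. Its magnitude is within $5\eta$ of $\Lambda$. Every cross entry of $\Delta$ is thus at most $6\eta$ in absolute value, and $\|\Delta\|\le7n\eta<1/4$.

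It follows that $\|\Delta^\circ\|>1/(100n)$ on $\mathcal P_0\cap\partial\mathcal B_s$. By (C.1), (C.3) and (C.5), we have $L_0>L_0(\Omega_s)$ throughout this set.

For all sufficiently small $\delta>0$, we then also have

$$L_\delta>L_\delta(\Omega_s)\quad\text{on }\mathcal P_\delta\cap\partial\mathcal B_s.$$

Otherwise there would be counterexamples along a sequence $\delta\to0$. Their parameters $\sigma$ and $\tilde W$ are bounded, so a subsequence would converge to a counterexample at $\delta=0$.

Fix one $\delta$ that works for all $s$. The set $\mathcal P_\delta\cap\mathcal B_s$ is compact and contains $\Omega_s$. Hence $L_\delta$ attains its minimum on this set in the interior of the ball, and is strictly larger on the boundary. This gives a local maximum of $F_\nu$, and every path leaving the ball passes through a strictly lower value of $F_\nu$.

### C.4 The local maxima are spurious

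After identifying $s$ with $-s$, the balls $\mathcal B_s$ are disjoint, and only $\mathcal B_{\mathbf 1}$ contains the truth.

The truth is the unique distribution with $L_\delta=0$. Indeed, some mask size in the support has $m=D-M+1\ge2$. Zero excess loss forces all leave-one-out conditionals within every $m$-subset to be correct. These determine the precision matrix of each such subset, and hence every covariance entry. The other $2^{n-1}-1$ local maxima are therefore traps.

For $s\ne\pm\mathbf 1$, choose $i,l$ with $s_i\ne s_l$. In the direction $(u_i+u_l)/\sqrt2$, the data have variance $1+2\Lambda$, while every model in $\mathcal B_s$ has variance at most $5/4$. The LML deficit is the KL divergence from the data to the model, and projecting onto this direction cannot increase it. With $r=4(1+2\Lambda)/5$, the deficit is at least

$$\tfrac12(r-1-\log r)\ge\Lambda/4\qquad(\Lambda\ge1).$$

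This completes the proof. ∎
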